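# The Price of a Finite Forecast for Robust Predictive Safety Filters with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust predictive safety filter of Shaw Cortez et al. reads a time-varying system only over its horizon, but its terminal barrier function must be valid for the entire future. We ask how much robustness is lost if the barrier function must also be built from a $T$-step forecast. We consider nonlinear systems whose constraint sets are convex and uniformly bounded in diameter, whose transitions are convex up to an error $\eta$, and which could reject disturbances of size $\bar\rho$ if the future were known. For $\rho\le\bar\rho$, we construct a barrier function and a filter with no terminal set that retain every state which is safe, with full knowledge, against disturbances of size $\rho$. The filter is recursively feasible for disturbances up to $\rho-\varepsilon_T$, where $\varepsilon_T$ is explicit and independent of the dimension. If $\eta\le\bar\rho-\rho$, which includes all affine systems with convex input sets, $\varepsilon_T$ is exactly the smallest possible worst-case loss. For affine systems with polytopic constraints, we also give a filter of polynomial size with a smaller margin.

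## I. Introduction

Control barrier functions certify that a system can satisfy its constraints indefinitely [2]. Predictive safety filters use such a certificate at the end of a prediction horizon to supervise an arbitrary controller [3]. In [1], this design was extended to perturbed, time-varying systems with time-varying constraints through the *N-step robust, discrete-time barrier function*. The construction of that function for time-varying systems was left open.

Part of the difficulty is a lack of information. A barrier function at time $k$ must be compatible with the one at time $k+1$, and hence with all later dynamics and constraints. A building controller, in contrast, has a finite weather forecast and a finite occupancy schedule. We therefore ask: *if a robust barrier function exists, can one be built from a finite forecast, and at what cost in margin?*

Existing methods address related questions under further structure. In [4], [5], time-varying barrier functions are obtained from time-invariant ones when the constraints change at a bounded rate. In [6], the safety regret of disturbance preview is shown to decay exponentially for linear time-invariant systems, under stabilizability and interior conditions and with system-dependent constants. That regret is a distance between invariant sets, so it differs from the loss studied here. In [7], feasibility without terminal constraints is derived for time-invariant systems from a controllability condition. In [8], invariant sets of linear time-invariant systems are computed by inflating the disturbance. These results do not cover dynamics and constraints that both change arbitrarily beyond the forecast, and they do not determine an optimal loss.

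Our construction draws on three earlier ideas. Convex hulls of multi-step sets yield invariant sets in [9]. Robust predecessor sets of linear systems respect Minkowski combinations, which gives geometric convergence in [10]. Averaging plans with staggered horizons is the basis of averaging fixed horizon control in online optimization [11].

In this work, we combine plans with staggered expiry times and two levels of robustness, and we pay for their renewal out of the disturbance margin. For convex constraints of bounded diameter and transitions that are convex up to $\eta$, the contributions are:

1. A barrier function and a safety filter built from a finite forecast, with no controllability assumption and no bound on the rate of time variation (Theorem 1).
2. A lower bound on the loss that matches exactly, for every forecast length, when $\eta\le\bar\rho-\rho$ (Theorem 2). Nonlinearity causes a worst-case loss that no forecast length removes.
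3. For affine systems with polytopic constraints, a filter of polynomial size that works whenever any robust barrier function exists, with a quadratically smaller margin (Theorem 3).

Section II formulates the problem. Section III constructs the filter and proves the bounds. Section IV treats event-triggering, computation, and slowly varying systems. Section V evaluates the bounds on two systems from [1].

## II. Background

### A. Notation and Preliminaries

Let $\mathbb N=\{0,1,\dots\}$. Unless stated otherwise, $\|\cdot\|$ is any norm on $\mathbb R^n$, with closed unit ball $\mathcal B$. Sums of sets are Minkowski sums, and terms with coefficient zero are omitted. For $c_i,r_i\ge0$,

$$\sum_i c_i(y_i+r_i\mathcal B)=\sum_i c_iy_i+\Big(\sum_i c_ir_i\Big)\mathcal B. \tag{1}$$

If $y+r\mathcal B$ and $z+r'\mathcal B$ lie in a set of diameter at most $\Delta$, then

$$\|y-z\|\le\Delta-r-r'. \tag{2}$$

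This follows by extending the segment from $y$ to $z$ at both ends.

### B. Problem Formulation

Consider the system

$$x_{k+1}=f(x_k,u_k,k)+d_k,\qquad u_k\in\mathcal U,\quad \|d_k\|\le\mathcal L_d, \tag{3}$$

where $\mathcal U\subset\mathbb R^m$ is compact and each $f(\cdot,\cdot,k)$ is continuous. The state must satisfy $x_k\in\mathcal X(k)$ for all $k\in\mathbb N$.

**Definition 1.** A *tube with margin* $r\ge0$ is a sequence of nonempty sets $\mathcal Z(k)\subset\mathcal X(k)$ such that every $x\in\mathcal Z(k)$ has an input $u\in\mathcal U$ with $f(x,u,k)+r\mathcal B\subset\mathcal Z(k+1)$. The union of all tubes with margin $r$ is denoted $\mathcal K^r(k)$.

If some tube with margin $r$ exists, then $\mathcal K^r$ is the largest one. It is the best safe set available to a designer who knows the whole future.

Suppose $f$ and a function $h(x,k)$ are Lipschitz in $x$ with constants $\mathcal L_f^x,\mathcal L_h^x>0$. In [1], $h$ is an *N-step robust barrier function* if, whenever $h(x,k)\ge0$, some $u\in\mathcal U$ satisfies

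$$h(f(x,u,k),k+1)\ge\mathcal L_h^x\mathcal L_d(\mathcal L_f^x)^{N-1}. \tag{4}$$

**Lemma 1.** *If $h$ is an N-step robust barrier function and the sets $\{h(\cdot,k)\ge0\}$ are nonempty subsets of $\mathcal X(k)$, then they form a tube with margin $\mathcal L_d(\mathcal L_f^x)^{N-1}$. Conversely, if $\mathcal C$ is a compact tube with margin $\mu\ge\mathcal L_d(\mathcal L_f^x)^{N-1}$, then*

$$h(x,k)=\operatorname{dist}(x,\mathbb R^n\setminus\mathcal C(k))-\operatorname{dist}(x,\mathcal C(k)) \tag{5}$$

*is an N-step robust barrier function with $\mathcal L_h^x=1$ and safe set $\mathcal C(k)$.*

*Proof.* By (4) and the Lipschitz bound, $h(\cdot,k+1)\ge0$ on the ball of radius $\mathcal L_d(\mathcal L_f^x)^{N-1}$ about $f(x,u,k)$. Conversely, the signed distance (5) is 1-Lipschitz, is nonnegative exactly on $\mathcal C(k)$, and is at least $\mu$ at the center of any ball of radius $\mu$ in $\mathcal C(k)$. ∎

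We may therefore work with tubes. For $T\ge1$, the *forecast* at time $k$ is

$$\mathcal F_T(k)=\big(f(\cdot,\cdot,k),\dots,f(\cdot,\cdot,k+T-1);\ \mathcal X(k),\dots,\mathcal X(k+T)\big).$$

This is what the filter of [1] reads with horizon $T$, apart from its terminal function. A *$T$-forecast rule* chooses a set $\mathcal C(k)$ from $\mathcal F_T(0),\dots,\mathcal F_T(k)$. It may also use $\mathcal U$ and the constants $\Delta,\eta,\rho,\bar\rho$ introduced below.

**Problem 1.** Let $0<\rho\le\bar\rho$. Suppose a tube with margin $\bar\rho$ exists but is unknown. Find the largest $\mu$ for which a $T$-forecast rule always yields a tube $\mathcal C$ with margin $\mu$ such that $\mathcal C(k)\supset\mathcal K^\rho(k)$ for all $k$.

A smaller $\rho$ asks for a larger safe set. We call $\rho-\mu$ the *loss*.

## III. Finite-Forecast Predictive Safety Filter

### A. Robust Barrier Functions from Mixed Plans

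**Assumption 1.** Each $\mathcal X(k)$ is compact and convex, with diameter at most $\Delta$, where $\Delta>2\bar\rho$.

**Assumption 2.** There is $\eta\ge0$ such that, for every $k$, all finitely many pairs $(x_i,u_i)\in\mathcal X(k)\times\mathcal U$, and all convex weights $c_i$, some $u\in\mathcal U$ satisfies

$$\Big\|f\Big(\sum_i c_ix_i,u,k\Big)-\sum_i c_if(x_i,u_i,k)\Big\|\le\eta .$$

**Remark 1.** Affine time-varying systems with convex $\mathcal U$ have $\eta=0$, however unstable they are and however quickly they change. The input $u$ need not equal $\sum_i c_iu_i$, so a nonlinear parametrization of a convex set of actions does not contribute to $\eta$.

The barrier function is assembled from finite-horizon plans that have no terminal condition.

**Definition 2.** A *plan family* consists of compact sets $\mathcal P_j^r(k)\subset\mathcal X(k)\times\mathcal U$, for $1\le j\le T$ and $r\in\{\rho,\bar\rho\}$, each determined by $\mathcal F_j(k)$, such that

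$$(x,u)\in\mathcal P_j^r(k)\ \Longrightarrow\ f(x,u,k)+r\mathcal B\subset\mathcal S_{j-1}^r(k+1). \tag{6}$$

Here $\mathcal S_j^r(k)$ is the projection of $\mathcal P_j^r(k)$ onto the state, and $\mathcal S_0^r(k)=\mathcal X(k)$.

The *maximal family* is defined recursively by making (6) an equivalence on $\mathcal X(k)\times\mathcal U$. This is the classical minimax recursion [12]. By induction on $j$, its sets are compact and contain those of every other family. Cheaper families appear in Section IV.

**Assumption 3.** For every $k\ge1$, the set $\mathcal S_T^{\bar\rho}(k)$ contains a ball of radius $\bar\rho$.

This assumption concerns each forecast window separately. The balls for different $k$ need not be related.

Define

$$D=\Delta-2\bar\rho,\quad \sigma=\bar\rho-\rho,\quad q=1+\frac\sigma D,\quad s_t=\sum_{i=0}^{t-1}q^i,\quad \theta=\min\{\eta,\sigma\},$$

with $s_0=0$, and

$$\varepsilon_T=\eta+\frac{D-\theta q^{T-1}}{s_T}. \tag{7}$$

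The plans are mixed with the weights

$$w_1=\frac{D+\theta s_{T-1}}{Ds_T},\qquad w_i=\frac{q^{i-2}(qD-\theta)}{Ds_T}\quad(2\le i\le T). \tag{8}$$

Extend them by $w_i=0$ for $i\le0$ and $w_{i+T}=w_i$ for $i\ge1$. For $t\in\mathbb N$, let $\lambda_t=\sum_{j=1}^Tw_{t-T+j}$. Set $\eta_0=0$ and $\eta_t=\eta$ for $t\ge1$.

**Lemma 2.** *The weights (8) are positive and sum to one, so $\lambda_t=1$ for $t\ge T$. For every $t\in\mathbb N$,*

$$\eta_t+Dw_{t+1}-\sigma\lambda_t\le\varepsilon_T. \tag{9}$$

*Proof.* Positivity follows from $\theta\le\sigma<qD$, and the sum is $(1+qs_{T-1})/s_T=1$. Using $(q-1)s_T=q^T-1$, we can rewrite (8) as

$$Dw_1=\varepsilon_T-\eta+\theta,\qquad Dw_{t+1}=(\varepsilon_T-\eta)q^t+\theta q^{t-1}(q-1)\quad(1\le t<T).$$

Summing gives $D\lambda_t=(\varepsilon_T-\eta)s_t+\theta q^{t-1}$ for $1\le t\le T$. Multiplying this by $q-1=\sigma/D$ shows that

$$Dw_{t+1}=\varepsilon_T-\eta+\sigma\lambda_t\quad(1\le t<T).$$

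Thus (9) is an equality for $1\le t<T$. For $t=0$ it follows from $\theta\le\eta$. Since $\theta\le\sigma$ and $\lambda_t\le1$, every weight satisfies $Dw_i\le\varepsilon_T-\eta+\sigma$, which is (9) for $t\ge T$. ∎

The proposed safe set is

$$\mathcal C(k)=\bigcup_{t=0}^{2T-1}\mathcal M_t(k),\qquad \mathcal M_t(k)=(1-\lambda_t)\,\mathcal S_{T-t}^\rho(k)+\sum_{j=1}^Tw_{t-T+j}\,\mathcal S_j^{\bar\rho}(k). \tag{10}$$

The first term is absent for $t\ge T$. Note that $\mathcal M_0=\mathcal S_T^\rho$ and $\mathcal M_{2T}=\mathcal M_T$. The set $\mathcal C(k)$ is compact and depends only on $\mathcal F_T(k)$. It lies in $\mathcal X(k)$ by convexity.

### B. Predictive Control

Write the terms of $\mathcal M_t(k)$ as $c_i\mathcal S_{j_i}^{r_i}(k)$. Let $\Gamma_t(k)$ be the set of $(x,u)\in\mathcal X(k)\times\mathcal U$ for which there are pairs $(x_i,u_i)\in\mathcal P_{j_i}^{r_i}(k)$ with

$$x=\sum_ic_ix_i,\qquad \Big\|f(x,u,k)-\sum_ic_if(x_i,u_i,k)\Big\|\le\eta_t. \tag{11}$$

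Let $\Gamma(k)=\bigcup_{t=0}^{2T-1}\Gamma_t(k)$. For a nominal control $u_{nom}$ with values in $\mathcal U$, the **safety filter** is

$$u_k\in\operatorname*{argmin}_{u}\ \|u-u_{nom}(x_k,k)\|_2\quad\text{s.t.}\quad(x_k,u)\in\Gamma(k). \tag{12}$$

Each $\Gamma_t(k)$ is compact and projects onto $\mathcal M_t(k)$. For $t\ge1$ the latter follows from Assumption 2. For $t=0$ there is only one term, and $\Gamma_0(k)\supset\mathcal P_T^\rho(k)$. Hence (12) has a solution exactly when $x_k\in\mathcal C(k)$.

### C. Analysis

We first show that the filter is safe and recursively feasible.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\mu:=\rho-\varepsilon_T\ge0$. Then*

$$(x,u)\in\Gamma(k)\ \Longrightarrow\ f(x,u,k)+\mu\mathcal B\subset\mathcal C(k+1). \tag{13}$$

*If $\mathcal L_d\le\mu$ and $x_{k_0}\in\mathcal C(k_0)$, then the closed loop (3), (12) has the following properties for all $k\ge k_0$:*

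1. *The problem (12) is feasible and $x_k\in\mathcal X(k)$.*
2. *The nominal input is applied whenever $(x_k,u_{nom}(x_k,k))\in\mathcal P_T^\rho(k)$.*

*Proof.* Let $(x,u)\in\Gamma_t(k)$, with pairs $(x_i,u_i)$ as in (11). Put $y_i=f(x_i,u_i,k)$ and $\bar y=\sum_ic_iy_i$. By (6) and (10),

$$y_i+r_i\mathcal B\subset\mathcal S^{r_i}_{j_i-1}(k+1),\qquad \sum_ic_ir_i=\rho+\sigma\lambda_t .$$

By Assumption 3, there is $z$ with $z+\bar\rho\mathcal B\subset\mathcal S_T^{\bar\rho}(k+1)$. We move the weight $\delta=w_{t+1}$ to this new plan from one old term, which we label $i=0$.

- If $t<T$, the old term is $\mathcal S^\rho_{T-t}(k)$. Its remaining weight is $c_0-\delta=1-\lambda_{t+1}\ge0$, which vanishes when $T-t=1$. The term $\mathcal S_1^{\bar\rho}(k)$ is absent because $w_{t-T+1}=0$.
- If $t\ge T$, the old term is $\mathcal S_1^{\bar\rho}(k)$. Its weight is $w_{t-T+1}=\delta$, so none remains.

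In both cases no weight remains on a plan of length zero. For $j<T$, the coefficient of $\mathcal S_{j+1}^{\bar\rho}$ in $\mathcal M_t$ equals that of $\mathcal S_j^{\bar\rho}$ in $\mathcal M_{t+1}$. The coefficient of $\mathcal S_T^{\bar\rho}$ in $\mathcal M_{t+1}$ is $\delta$. Therefore

$$(c_0-\delta)(y_0+r_0\mathcal B)+\sum_{i\ne0}c_i(y_i+r_i\mathcal B)+\delta(z+\bar\rho\mathcal B)\subset\mathcal M_{t+1}(k+1)\subset\mathcal C(k+1),$$

where the last inclusion uses $\mathcal M_{2T}=\mathcal M_T$ if $t=2T-1$.

By (1), the left side is a ball with center $\bar y+\delta(z-y_0)$ and radius

$$\rho+\sigma\lambda_t+\delta(\bar\rho-r_0).$$

Both $y_0+r_0\mathcal B$ and $z+\bar\rho\mathcal B$ lie in $\mathcal X(k+1)$. By (2) and (11), the distance from $f(x,u,k)$ to the center is at most

$$\eta_t+\delta(\Delta-\bar\rho-r_0).$$

The radius minus this bound is $\rho+\sigma\lambda_t-Dw_{t+1}-\eta_t$, which is at least $\mu$ by (9). This proves (13).

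Statement 1 follows by induction on $k$. Statement 2 follows from $\mathcal P_T^\rho(k)\subset\Gamma(k)$. ∎

**Remark 2.** Moving weight $\delta$ to a new plan acts like a disturbance of size $D\delta$. The new plans are more robust by $\sigma$, so each transfer pays for a larger one at the next step. This explains the geometric weights. The point $z$ appears only in the proof, and the filter does not need it at time $k$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, a tube with margin $\bar\rho$ exists, and $\varepsilon_T\le\rho$. With the maximal family, (10) is a $T$-forecast rule that yields a tube with margin $\rho-\varepsilon_T$ containing $\mathcal K^\rho$. The set $\Gamma(k)$ contains every $(x,u)\in\mathcal X(k)\times\mathcal U$ with $f(x,u,k)+\rho\mathcal B\subset\mathcal K^\rho(k+1)$.*

*Proof.* Induction on $j$ gives $\mathcal K^r(k)\subset\mathcal S_j^r(k)$. For $k\ge1$, the set $\mathcal K^{\bar\rho}(k)$ contains a ball of radius $\bar\rho$ by Definition 1, so Assumption 3 holds. Moreover, $\emptyset\ne\mathcal K^\rho(k)\subset\mathcal M_0(k)$, and the stated pairs belong to $\mathcal P_T^\rho(k)$. Now apply Theorem 1. ∎

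In the terms of [1], suppose an N-step robust barrier function exists, and take $\rho=\bar\rho=\mathcal L_d(\mathcal L_f^x)^{N-1}$. Under Assumptions 1 and 2, equations (5) and (10) give one that depends only on the forecast and whose safe set is at least as large. It is valid for the disturbance bound

$$\mathcal L_d-\frac{\eta+D/T}{(\mathcal L_f^x)^{N-1}},$$

provided this number is nonnegative.

Next we bound the loss from below. Let

$$\varepsilon_T^*=\frac{D+\eta s_{T-1}}{s_T}=\frac\eta q+\frac{D-\eta/q}{s_T}. \tag{14}$$

Comparison with (7) shows that $\varepsilon_T^*=\varepsilon_T$ when $\eta\le\sigma$.

**Theorem 2.** *Let $T\ge1$, $0<\rho\le\bar\rho<\Delta/2$, and $0\le\eta<qD$. Let $\mu\ge0$ satisfy $\mu>\rho-\varepsilon_T^*$. There are two scalar Lipschitz systems with the same forecast $\mathcal F_T(0)$, each satisfying Assumptions 1 and 2 and having a tube with margin $\bar\rho$, and a state $x_0$ such that:*

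1. *In the first system, $x_0\in\mathcal K^\rho(0)$.*
2. *In the second, no input sequence keeps the trajectory from $x_0$ safe under the disturbance $d_k\equiv\mu$.*

*Consequently, under Assumptions 1 and 2, if $\eta\le\bar\rho-\rho$ and $\varepsilon_T\le\rho$, the answer to Problem 1 is exactly $\rho-\varepsilon_T$.*

*Proof.* Let $e=\max\{\rho-\mu,\eta/q\}$. Since $\eta<qD$, (14) gives $e<\varepsilon_T^*$. Define $\gamma_0=0$ and $\gamma_t=es_t-\eta s_{t-1}$ for $t\ge1$. Then $\gamma_1=e$, and for $t\ge1$,

$$\gamma_{t+1}=q\gamma_t-\eta+e,\qquad \gamma_{t+1}-\gamma_t=q^{t-1}(qe-\eta)\ge0.$$

Also $\gamma_T<D$, because $e<\varepsilon_T^*$. Choose $M$ with $M(D-\gamma_T)>\max\{\eta,D+\bar\rho\}$.

Both systems have $\mathcal X(k)=[-2\bar\rho,D]$, of diameter $\Delta$, and $\mathcal U=[-\bar\rho,(2q-1)\bar\rho]$. The first system is

$$f(x,u,k)=qx+\varphi(x)+u,\qquad \varphi(x)=\max\big\{0,\min\{\eta,\,Mx,\,q(D-x)\}\big\}.$$

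The second differs only at time $T$, where

$$f(x,u,T)=M(qx+u+\bar\rho)-\bar\rho .$$

The forecasts at time $0$ agree. Since $0\le\varphi\le\eta$, Assumption 2 holds with the averaged input. For $x\in[-2\bar\rho,0]$, the input $u=-\bar\rho-qx\in\mathcal U$ gives $f=-\bar\rho$ in both systems. This interval is therefore a tube with margin $\bar\rho$.

In the first system, for $x\in[0,D]$, the input $u=-\bar\rho$ gives

$$-\bar\rho\le f\le qD-\bar\rho=D-\rho.$$

Hence all of $\mathcal X$ is a tube with margin $\rho$, and statement 1 holds for $x_0=D$.

Suppose a trajectory of the second system starts at $D$ and stays in $\mathcal X$ under $d_k\equiv\mu$. Put $g_t=D-x_t\ge0$. We claim that $g_t\le\gamma_t$ for $t\le T$. This holds for $t=0$. If it holds for some $t<T$, then $Mx_t\ge M(D-\gamma_T)>\eta$, so $\varphi(x_t)=\min\{\eta,qg_t\}$. Using $u_t\ge-\bar\rho$ and $qD=D+\sigma$, we obtain

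$$g_{t+1}\le qg_t-\varphi(x_t)+\rho-\mu\le\max\{0,q\gamma_t-\eta\}+e=\gamma_{t+1}.$$

The last equality uses $q\gamma_t\ge qe\ge\eta$ when $t\ge1$. This proves the claim. It follows that

$$x_{T+1}\ge Mq(D-\gamma_T)-\bar\rho>D,$$

a contradiction. This proves statement 2.

A rule solving Problem 1 must place $D$ in $\mathcal C(0)$ for the first system, and hence also for the second. By statement 2, its output for the second system is not a tube with margin $\mu$. Corollary 1 gives the matching guarantee. ∎

**Remark 3.** For $\eta=0$, the optimal loss is

$$\varepsilon_T=\frac DT\quad(\sigma=0),\qquad\qquad \varepsilon_T=\frac{\sigma}{(1+\sigma/D)^T-1}\quad(\sigma>0).$$

With a reserve $\sigma>0$, the shortest forecast that guarantees a loss of at most $\varepsilon\in(0,\rho]$ thus has length $\lceil\log(1+\sigma/\varepsilon)/\log(1+\sigma/D)\rceil$. For $0<\eta\le\sigma$, the optimal loss tends to $\eta/q>0$ as $T\to\infty$. For nonlinear systems, arbitrarily long forecasts are therefore strictly weaker than full knowledge.

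The next result shows that the loss remains even if we drop the requirement $\mathcal C\supset\mathcal K^\rho$.

**Proposition 1.** *Let $\bar\rho=\rho$, $0\le\eta\le\rho$, and $D\ge2(\rho+\eta)$. Suppose a $T$-forecast rule yields some tube with margin $\mu\ge0$ for every scalar system that satisfies Assumptions 1 and 2 and has a tube with margin $\rho$. Then*

$$\rho-\mu\ \ge\ \max\Big\{\eta,\frac{D}{2T+4}\Big\}\ \ge\ \frac{\varepsilon_T}{7}.$$

*Proof.* Take $\mathcal U=[-1,1]$ and $f(x,u)=x+g(x)u$, where $g(x)=\min\{\rho,\rho-\eta+|x|\}$. Assumption 2 holds because $\rho-\eta\le g\le\rho$. On the intervals $\mathcal Z^\pm=\pm D/2+[-\rho,\rho]$ we have $g=\rho$, so every point can be sent to the midpoint.

Consider two scenarios, with $\mathcal X(k)=[-D/2-\rho,D/2+\rho]$ for $k\le T+1$ and $\mathcal X(k)=\mathcal Z^\pm$ afterwards. Each has a tube with margin $\rho$, namely $\mathcal Z^\pm$.

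The rule produces the same $\mathcal C(1)$ in both scenarios, and this set contains an interval $[c-\mu,c+\mu]$. By symmetry assume $c\ge0$, and take the scenario ending in $\mathcal Z^-$. Starting from $x_1=c+\mu$, the tube property gives a safe trajectory with $d_k\equiv\mu$. It satisfies $x_{k+1}\ge x_k-(\rho-\mu)$, so

$$\mu-(T+1)(\rho-\mu)\le x_{T+2}\le\rho-D/2 .$$

This gives $\rho-\mu\ge D/(2T+4)$.

If $\mu>\rho-\eta$, then $x_k\ge0$ implies $x_{k+1}\ge x_k-g(x_k)+\mu>0$. The trajectory would never reach $\mathcal Z^-\subset(-\infty,0]$. Hence $\rho-\mu\ge\eta$.

The last inequality follows from $\varepsilon_T=\eta+D/T$ and $2T+4\le6T$. ∎

**Remark 4.** The same example shows why each ingredient is needed.

- With $\eta=\rho$, a robust barrier function exists, but no rule with a finite forecast guarantees a positive margin.
- With $\eta=0$ and $D>3\rho$, replace the large interval by the nonconvex set $\mathcal Z^+\cup\mathcal Z^-$. The undisturbed state cannot cross the gap, so no rule guarantees even margin zero.
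- Deleting the terminal constraint and overestimating the disturbance is not enough. With $\eta=0$, in the scenario ending in $\mathcal Z^-$, the maximal family has $\mathcal S_T^\rho(1)=\mathcal X(1)$ and $\mathcal S_T^\rho(2)=\mathcal Z^-$. A filter using only $\mathcal P_T^\rho$ loses feasibility from the right endpoint, for every $T$ and with no actual disturbance.

## IV. Extensions and Implementation

### A. Event-Triggered Control

Suppose $f(\cdot,u,k)$ is $\mathcal L_f^x$-Lipschitz on $\mathcal X(k)$. In the *Lipschitz family*, $\mathcal P_j^r(k)$ consists of the initial pairs $(\hat x_0,u_0)$ of undisturbed trajectories with inputs in $\mathcal U$ such that

$$\hat x_l+r\sum_{i=0}^{l-1}(\mathcal L_f^x)^i\,\mathcal B\subset\mathcal X(k+l),\qquad 0\le l\le j. \tag{15}$$

This is the tightening of [1], [13] without a terminal constraint. To check (6), start from $\hat x_1+d$ with $\|d\|\le r$ and reuse the remaining inputs. By induction, the new state after $l$ steps is within $r(\mathcal L_f^x)^l$ of $\hat x_{l+1}$, so it satisfies (15) for a plan starting at time $k+1$.

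The trigger of [1] now applies without its terminal test.

**Algorithm 1: Event-triggered, finite-forecast safety filter**

1. Simulate $u_{nom}$ for $T$ steps from $x_k$ without disturbance.
2. If (15) holds with $j=T$ and $r=\rho$, return $u_{nom}(x_k,k)$.
3. Otherwise, return a solution of (12).

**Corollary 2.** *Under the conditions of Theorem 1, with the Lipschitz or the maximal family, its conclusions hold for Algorithm 1.*

*Proof.* If the test succeeds, the nominal pair lies in $\mathcal P_T^\rho(k)$ for either family, so the nominal input solves (12). ∎

### B. Efficient Safety Filter for Affine Systems

The maximal family can be expensive to compute, and the Lipschitz family can be empty for unstable systems. Here we avoid both difficulties at a further cost in margin.

**Theorem 3.** *Let the norm be Euclidean and $f(x,u,k)=A_kx+B_ku+b_k$. Let each $\mathcal X(k)\times\mathcal U$ be a polytope given by at most $n_c$ inequalities, with $\operatorname{diam}\mathcal X(k)\le\Delta$. Suppose a tube with margin $\rho_0\in(0,\Delta/2)$ exists, and set*

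$$r=\frac{\rho_0^2}{\sqrt n\,\Delta},\qquad T=\Big\lceil\frac{2\Delta}{r}\Big\rceil .$$

*There are sets $\Gamma^{lp}(k)$, each the projection of an explicit system of linear inequalities determined by $\mathcal F_T(k)$ and of size polynomial in $n,m,n_c,T$, such that:*

1. *$\Gamma^{lp}(k)$ contains every $(x,u)\in\mathcal X(k)\times\mathcal U$ with $f(x,u,k)+\rho_0\mathcal B\subset\mathcal K^{\rho_0}(k+1)$.*
2. *If $\mathcal L_d\le r/2$, the filter (12) with $\Gamma^{lp}$ in place of $\Gamma$ remains feasible and safe from every feasible state, including every state of $\mathcal K^{\rho_0}(k_0)$.*

*Proof.* We use the separable policies of parameterized tube MPC [14]. Let $\mathcal E$ be the set of $2n$ signed coordinate vectors, so that $\mathcal B\subset\sqrt n\operatorname{conv}\mathcal E$. Write $[p]$ for the state component of $p\in\mathbb R^{n+m}$.

*The family.* A plan of length $j$ at time $k$ consists of state-input pairs $p_0,\dots,p_j$ and responses $\xi_l^{s,e}\in\mathbb R^{n+m}$, for $1\le s\le l\le j$ and $e\in\mathcal E$. They must satisfy

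$$[p_{l+1}]=f(p_l,k+l),\qquad[\xi_s^{s,e}]=\sqrt n\,re,\qquad[\xi_{l+1}^{s,e}]=(A_{k+l}\ \ B_{k+l})\,\xi_l^{s,e}, \tag{16}$$

$$p_l+\sum_{s=1}^l\operatorname{conv}\{\xi_l^{s,e}:e\in\mathcal E\}\subset\mathcal X(k+l)\times\mathcal U\qquad(0\le l\le j). \tag{17}$$

Let $\mathcal P_j^r(k)$ be the set of the resulting $p_0$. For each defining inequality $a^\top p\le\beta$, condition (17) reads $a^\top p_l+\sum_s\max_ea^\top\xi_l^{s,e}\le\beta$. One auxiliary variable per maximum gives a linear description of polynomial size.

To check (6), write $d\in r\mathcal B$ as $\sqrt n\,r\sum_e\alpha_ee$ with convex weights $\alpha_e$. The pairs $p_{l+1}+\sum_e\alpha_e\xi_{l+1}^{1,e}$ and the responses $\xi_{l+1}^{s+1,e}$ form a plan of length $j-1$ from the state $f(p_0,k)+d$.

*Comparison with the maximal family.* We show that $\mathcal P_j^r(k)$ contains every pair $p_0$ of the maximal family with length $j$ and radius $\rho_0$.

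Call a pair *admissible at stage* $l<j$ if it belongs to that maximal family at time $k+l$ with length $j-l$. At stage $j$, call all of $\mathcal X(k+j)\times\mathcal U$ admissible. If a pair is admissible at stage $l<j$, then every state within $\rho_0$ of its undisturbed successor extends to an admissible pair at stage $l+1$. In particular, $p_0$ extends to an admissible undisturbed trajectory $p_0,\dots,p_j$.

Let $\gamma=1-\rho_0/\Delta$. For each $s$ and $e$, choose admissible pairs $\zeta_l^{s,e}$, for $s\le l\le j$, with

$$[\zeta_s^{s,e}]=[p_s]+\rho_0e,\qquad[\zeta_{l+1}^{s,e}]=[p_{l+1}]+\gamma^{-1}\big(y-[p_{l+1}]\big),\quad y=f(\zeta_l^{s,e},k+l).$$

This is possible because, by (2),

$$\big\|[\zeta_{l+1}^{s,e}]-y\big\|=\frac{\rho_0}{\Delta-\rho_0}\,\big\|y-[p_{l+1}]\big\|\le\rho_0 .$$

Now set

$$\xi_l^{s,e}=(1-\gamma)\gamma^{l-s}\big(\zeta_l^{s,e}-p_l\big).$$

These responses satisfy (16), since $f$ is affine and $(1-\gamma)\rho_0=\sqrt n\,r$. Because $\sum_{s\le l}(1-\gamma)\gamma^{l-s}\le1$, every point on the left of (17) is a convex combination of admissible pairs. Thus (17) holds, which proves the comparison.

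*The filter.* Apply Theorem 1 with $\rho=\bar\rho=r$ and $\eta=0$. By the comparison, $\mathcal S_T^r(k)\supset\mathcal K^{\rho_0}(k)$, so Assumption 3 holds since $r\le\rho_0$. Also $\varepsilon_T\le\Delta/T\le r/2$. Define

$$\Gamma^{lp}(k)=\operatorname{conv}\bigcup_{t=0}^{2T-1}\Big[(1-\lambda_t)\mathcal P_{T-t}^r(k)+\sum_{j=1}^Tw_{t-T+j}\mathcal P_j^r(k)\Big].$$

The term $t=0$ and the comparison give statement 1.

Each bracket is contained in $\Gamma_t(k)$ and projects onto $\mathcal M_t(k)$. Hence $\Gamma^{lp}(k)$ projects onto $\operatorname{conv}\mathcal C(k)\subset\mathcal X(k)$. Taking convex combinations in (13) gives $f(x,u,k)+\frac r2\mathcal B\subset\operatorname{conv}\mathcal C(k+1)$ on $\Gamma^{lp}(k)$. This proves statement 2.

Finally, describe the convex hull as in [15]. Introduce convex weights $\pi_t$. For the $i$th term of bracket $t$, take a copy of (16)–(17) with all constant terms multiplied by $\pi_tc_i$, and require $(x,u)$ to be the sum of the initial pairs of the copies. When $\pi_t=0$, boundedness of $\mathcal X(k)\times\mathcal U$ forces the corresponding initial pairs to vanish. There are $O(T^2)$ copies, so the size is polynomial. ∎

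### C. Slowly Varying Systems

Theorem 1 also turns time-invariant certificates into a time-varying one. The given certificates need not depend continuously on time.

**Corollary 3.** *Let $\mathcal X(k)\equiv\mathcal X$ be compact and convex with diameter at most $\Delta$, and let Assumption 2 hold. Suppose $\|f(x,u,k+1)-f(x,u,k)\|\le\nu$ on $\mathcal X\times\mathcal U$, with $\nu>0$, and every frozen system $f(\cdot,\cdot,k)$ has a constant tube with margin $\rho_0$. If*

$$\mu=\rho_0-\eta-\sqrt{2\nu\Delta}-\nu/2\ge0,$$

*then (10) yields a tube with margin $\mu$ for (3), using the maximal family, $T=\lceil\sqrt{2\Delta/\nu}\rceil$, and $\rho=\bar\rho=\rho_0-\nu T/2$.*

*Proof.* The hypotheses give $0<\rho<\rho_0\le\Delta/2$. At times $k,\dots,k+T-1$, the dynamics differ by at most $\nu T/2$ from those frozen at $k+\lfloor T/2\rfloor$. By induction, the constant tube of that frozen system lies in $\mathcal S_T^\rho(k)$. It contains a ball of radius $\rho_0$, so Assumption 3 holds and $\mathcal C(k)\ne\emptyset$. Theorem 1 gives a margin of at least $\rho_0-\nu T/2-\eta-\Delta/T\ge\mu$. ∎

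## V. Numerical Examples

We evaluate Corollary 1 on two systems from [1]. The figures come from the formulas, and no simulation is involved.

### A. Two-Tank Example

The model is

$$f(x,u)=x+0.1\,v(u)+0.04\big(-\sqrt{x_1},\ \sqrt{x_1}-\sqrt{x_2}\big),\qquad v(u)=0.8u_1(1-u_2,\ u_2),$$

with $\mathcal U=[0,1]^2$ and the Euclidean norm. Let $\mathcal X(k)$ be any compact convex subsets of $[0.2,1]^2$ that admit a tube with margin $\bar\rho=0.015$. We may take $\Delta=1.132$. The Appendix shows that $\eta=0.003$ is valid and that such constraints exist.

With $\rho=\bar\rho$, a forecast of $T=105$ steps gives $\mu>0.0015$. This exceeds the larger two-tank disturbance bound used in [1], which is $0.00145$. With $\rho=0.005$, a forecast of $T=330$ steps tolerates the same bound and retains all of $\mathcal K^{0.005}$.

### B. Single Integrator Example

Let $x_{k+1}=x_k+0.01u_k+d_k$, with $|u_k|\le10$ and $\mathcal L_d=0.02$. Let $\mathcal X(k)$ be any compact intervals of length at most $0.9$ that contain $z_k+[-0.075,0.075]$, for an unknown sequence with $|z_{k+1}-z_k|\le0.025$. These smaller intervals form a tube with margin $\bar\rho=0.075$, so $D=0.75$.

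With $\rho=\bar\rho$, a forecast of $T=14$ steps gives $\mu>\mathcal L_d$. To retain all of $\mathcal K^{0.021}$, we need $\varepsilon_T\le0.001$. Here $q=1.072$, and $T=58$ suffices. Uniform averaging, which corresponds to $\bar\rho=\rho=0.021$, needs $T=858$ for the same guarantee.

## VI. Conclusion

We constructed robust barrier functions and safety filters from a finite forecast, for convex constraints of bounded diameter and transitions that are convex up to $\eta$. The worst-case loss of margin is exactly (14) when $\eta\le\bar\rho-\rho$.

Two gaps remain. For $\sigma<\eta<qD$, our upper and lower bounds differ by $(\eta-\sigma)q^{T-1}/s_T$. Also, the optimal loss is attained with the maximal family, which may be expensive to compute, and we do not claim that the margin of the polynomial-size filter is optimal. Forecasts that are revised over time are not treated here.

## VII. Appendix

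### Checks for the two-tank system

The vector $v(u)$ ranges over the convex triangle $\{v\ge0:\ v_1+v_2\le0.8\}$, so any convex combination of its values is attained. The remaining error in Assumption 2 is $0.04(-a_1,\ a_1-a_2)$, where $a_1,a_2$ are Jensen gaps of the square root on $[0.2,1]$. Each gap lies between zero and the largest distance from the square root to its chord,

$$\frac{(1-\sqrt{0.2})^2}{4(1+\sqrt{0.2})}<0.053.$$

The error is therefore at most $0.04\cdot0.053\sqrt2<0.003$.

Let $c=(0.25,\,0.9025)$ and $\|x-c\|\le0.015$. The equation $f(x,u)=c$ requires

$$0.1\,v=c-x+0.04\big(\sqrt{x_1},\ \sqrt{x_2}-\sqrt{x_1}\big).$$

The last term lies in $[0.019,0.021]\times[0.017,0.019]$. Hence $v\ge0$ and $v_1+v_2\le0.7$, so a suitable input exists. Thus $c+0.015\,\mathcal B$ is a tube with margin $0.015$ for any constraints that contain it.
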